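# The measure of noncompactness condition for integral functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krastanov and Ribarska proved a Lagrange multiplier rule for functions whose epigraph has a "correcting set" of small measure of noncompactness. We ask which integral functionals on $L^\infty\times L^1$ have this property. For normal integrands with a linear lower bound, a correcting set whose state component has measure of noncompactness less than one exists if and only if the integrand satisfies a directional growth condition of Tonelli–Morrey type. For autonomous integrands along a continuous curve, this characterizes the hypotheses of the multiplier rule with the integration operator. For locally integrably bounded integrands, the growth condition with continuous directions and concentration less than one yields conditions of Euler and Weierstrass type on interior subintervals, with a costate of bounded variation. This bound on the concentration is sharp.

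2020 *Mathematics Subject Classification.* 49K05, 49K27, 49J52, 47H08.

*Key words and phrases.* Correcting set, measure of noncompactness, Tonelli–Morrey condition, Euler inclusion.

## 1. Introduction

The basic problem of the calculus of variations can be viewed as the minimization of
$$\varphi(x,y)=\int_I f(t,x(t),y(t))\,dt,\qquad (x,y)\in L^\infty\times L^1,$$
under a linear constraint saying that $x$ is a primitive of $y$. With this application in mind, Krastanov and Ribarska [14] proved an abstract multiplier rule which does not require Lipschitz dependence on $x$. They assume that every perturbation of $x$ can be compensated by an element of a bounded "correcting set", and that a measure of noncompactness attached to this set is less than one. These hypotheses extend the abstract Aubin condition of [1] and go back to an idea of Borwein and Strojwas [5].

The hypotheses concern the epigraph of $\varphi$, and [14] does not translate them into properties of $f$. *Which integrands satisfy them?* We have not found this question in the literature. For normal integrands with a linear lower bound we obtain the following.

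- A correcting set whose state component has measure of noncompactness less than one exists exactly when $f$ satisfies a pointwise growth condition (T). This condition involves "directions" and a number $\omega$, its "concentration" (Theorem 3.3).
- For the integration operator, (T) is necessary for the hypotheses of [14], and it is sufficient if $\omega<2$. For autonomous integrands along a continuous curve it is necessary and sufficient (Corollary 3.4). We do not decide the time-dependent case with $\omega\ge2$.
- For autonomous integrands convex in $y$, the Aubin condition along a continuous curve is equivalent to Clarke's generalized Tonelli–Morrey condition near that curve (Corollary 3.5).
- If $f$ is locally integrably bounded, the directions are continuous and $\omega<1$, then minimizers satisfy conditions of Euler and Weierstrass type in normal form on interior subintervals, with a costate of bounded variation (Theorem 4.4). This fails for $\omega=1$, although the hypotheses of [14] still hold (Example 5.1).

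The closest earlier necessary conditions are those of Ioffe and Rockafellar [12], Clarke [6] and Ioffe [11]. They rest on Lipschitz-type behaviour in the state and give absolutely continuous costates. For fixed end points, and within our class of integrands, Theorem 4.4 strictly extends the theorem of [6] based on the generalized Tonelli–Morrey condition. In particular, it allows integrands that jump in $x$. We do not claim to recover the results of [6, 11] for extended-valued integrands or for hypotheses localized in the velocity.

Costates of bounded variation are classical under state constraints [15, 16]. An Euler equation for certain continuous integrands is obtained in [13]. Conditions of Du Bois-Reymond type, which come from variations of time, are known for very irregular integrands [4, 8]. Subdifferentials of integral functionals are studied in [10, 20].

Section 2 collects notation and preliminary facts. The characterization is proved in Section 3 and the necessary optimality condition in Section 4. Section 5 contains examples.

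## 2. Preliminaries

Let $I$ be a compact interval, $X=L^\infty(I,\mathbb R^n)$, $Y=L^1(I,\mathbb R^n)$ and $(Ly)(t)=\int_{\min I}^ty$. Products carry the maximum norm, $\bar{\mathbf B}$ is the closed unit ball, and $\mu$ is the ball measure of noncompactness in $X$. An *arc* is an absolutely continuous function. A *partition* $\mathcal P$ consists of finitely many nondegenerate intervals, called cells.

For a bounded set $V\subset Y$ put
$$\omega(V):=\inf_{\mathcal P}\ \max_{J\in\mathcal P}\ \sup_{v\in V}\int_J|v| .$$
This number vanishes if $V$ is weakly compact. A curve of length $l$ lies in a ball of radius $l/2$, and the step functions on a fixed partition form a finite-dimensional space. Hence
$$\mu(L(V))\le\omega(V)/2. \tag{2.1}$$

Throughout, $f:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a normal integrand, that is, Lebesgue–Borel measurable and lower semicontinuous in $(x,y)$. We assume that
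$$f(t,x,y)\ge-m(t)-c_0|y| \tag{2.2}$$
with $m\ge0$ integrable and $c_0\ge0$. Then $\varphi$ is lower semicontinuous. We fix $(\bar x,\bar y)\in X\times Y$ such that $\bar f(t):=f(t,\bar x(t),\bar y(t))$ is integrable, and put $\bar\zeta:=(\bar x,\bar y,\varphi(\bar x,\bar y))$. The argument $t$ is often omitted. We use freely the standard facts on normal integrands and measurable selections (cf. [18, Chapter 14]).

A bounded set $D$ is a *uniform tangent set* to $\operatorname{epi}\varphi$ at $\bar\zeta$ if, for every $\varepsilon>0$, we have $\zeta+sD\subset\operatorname{epi}\varphi+s\varepsilon\bar{\mathbf B}$ for all $(\zeta,s)\in\operatorname{epi}\varphi\times[0,\infty)$ close to $(\bar\zeta,0)$ (cf. [14, Theorem 2.7]).

**Definition 2.1** ([14]). A bounded set $U=U_X\times U_Y\times U_{\mathbb R}$ is a *correcting set* if there are $\delta>0$ and a uniform tangent set $D$ such that
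$$\operatorname{epi}\varphi\cap(\bar\zeta+\delta\bar{\mathbf B})+s(\bar{\mathbf B}_X,0,0)\subset\operatorname{epi}\varphi+sU+sD,\qquad s\in[0,\delta]. \tag{A1}$$
The *measure of noncompactness condition* is
$$\mu(U_X-L(U_Y))<1. \tag{A2}$$
The *Aubin condition* is (A1) with $U_X=\{0\}$ and $D=\{0\}$.

Condition (A2) implies $\mu(U_X)<1$. The two inequalities become equivalent if $L$ is replaced by a compact operator. Also, for any $\varepsilon>0$ we may replace $(U,D)$ in (A1) by $(U+\varepsilon\bar{\mathbf B},\{0\})$, after decreasing $\delta$.

We write $\partial$ for the proximal subdifferential, $\partial_x$ for the proximal subdifferential in $x$ alone, and $\partial^{\lim}$ for the limiting subdifferential. For $N\ge c_0+1$ consider the Pasch–Hausdorff envelope in the velocity and an associated weight:
$$f_N(t,x,y):=\min_{y'}\{f(t,x,y')+N|y-y'|\},\qquad W_N:=f_N+m+(c_0+1)|y|. \tag{2.3}$$
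We put $f_\infty:=f$ and define $W_\infty$ accordingly. Each $f_N$ is a normal integrand satisfying (2.2), so $W_N\ge|y|$. It is $N$-Lipschitz in $y$ where finite, and $f_N\uparrow f$.

**Lemma 2.2.** (i) *Let $f_N(x,y)<\infty$ and let $y'$ attain the minimum in (2.3). Then $W_\infty(x,y')\le W_N(x,y)$, and for every $M\ge N$*
$$f_M(x,y')=f(x,y'),\qquad \partial_xf_N(x,y)\subset\partial_xf_M(x,y').$$

(ii) *Let $(x_j,y_j)\to(x,y)$ in $X\times Y$, and let either $N_j\equiv N\le\infty$ or $N_j\to N=\infty$. If $\limsup\int f_{N_j}(x_j,y_j)\le\int f_N(x,y)<\infty$, then $f_{N_j}(x_j,y_j)\to f_N(x,y)$ in $L^1$.*

*Proof.* (i) The first inequality follows from $N\ge c_0+1$. For the rest, note that $f_M(\cdot,y')\ge f_N(\cdot,y)-N|y-y'|$. At $x$ the right side equals $f(x,y')\ge f_M(x,y')$, so equality holds there.

(ii) Along any subsequence on which $(x_j,y_j)$ converges a.e., we have $\liminf W_{N_j}(x_j,y_j)\ge W_N(x,y)$ a.e. Thus $(W_N(x,y)-W_{N_j}(x_j,y_j))_+\to0$ in $L^1$ by dominated convergence. The assumption on the integrals gives the same for the negative parts. $\square$

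We also use a consequence of the mean value inequality [7, Section 3.2]. Let $\psi$ be lower semicontinuous, and suppose that $\langle a,d\rangle\le C$ for all proximal subgradients $a$ of $\psi$ on an open convex set containing $x$ and $x+d$. Then $\psi(x+d)\le\psi(x)+C$.

## 3. A necessary and sufficient condition for the existence of a correcting set

**Definition 3.1.** We say that $f$ satisfies *condition (T)* if there are $\delta,c>0$, $N_0\ge c_0+1$, a finite set $G\subset X$ and, for every $N\ge N_0$, a "direction" $g_N\in\operatorname{co}G$ and an integrable $k_N\ge0$, with the following two properties. First, for each $N\geq N_0$ and a.e. $t$,
$$|a|\le\langle g_N(t),a\rangle+N\big(k_N(t)+cW_N(t,x,y)\big) \tag{3.1}$$
whenever $|x-\bar x(t)|<\delta$, $y\in\mathbb R^n$ and $a\in\partial_xf_N(t,x,y)$. Second, the "concentration"
$$\omega(k):=\inf_{\mathcal P}\ \max_{J\in\mathcal P}\ \limsup_{N\to\infty}\int_Jk_N$$
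is finite.

Adding a fixed integrable function to all $k_N$ does not change $\omega(k)$. So $W_N$ may be replaced by $|y|+|f_N|$ in (3.1). The number $N$ plays the role of the size of the momentum. The term $\langle g_N,a\rangle$ allows arbitrarily large subgradients in a pointed cone, as for the directionally Lipschitzian functions of [17].

**Lemma 3.2.** *Let (T) hold and let $N\ge N_0$. For a.e. $t$, if $|h|\le1$, $s\ge0$, and both $x$ and $x'=x+s(h-g_N(t))$ are at distance less than $\delta$ from $\bar x(t)$, then*
$$f_N(x',y)\le f_N(x,y)+\frac{e^{cNs}-1}{c}\big(k_N+cW_N(x,y)\big)\quad\text{for all }y.$$

*Proof.* Let $\varepsilon>0$. By (3.1), every proximal subgradient $a$ of $\log(\varepsilon+k_N+cW_N(\cdot,y))$ in the open $\delta$-ball about $\bar x(t)$ satisfies $\langle a,h-g_N\rangle\le cN$. Apply the mean value inequality and let $\varepsilon\to0$. $\square$

**Theorem 3.3.** *Let $\varepsilon>0$.*

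(a) *If $U$ is a correcting set and $\mu(U_X)<1$, then (T) holds with*
$$\omega(k)\le\frac{\omega(U_Y)}{1-\mu(U_X)}+\varepsilon .$$

(b) *If (T) holds, there is a correcting set, with $D=\{0\}$, such that $\mu(U_X)\le\varepsilon$ and $\omega(U_Y)\le\omega(k)+\varepsilon$.*

(c) *The Aubin condition holds if and only if (T) holds with $G=\{0\}$.*

Thus the infimum of $\omega(k)$ over all data in (T) equals the infimum of $\omega(U_Y)/(1-\mu(U_X))$ over all correcting sets with $\mu(U_X)<1$.

Both halves of the proof use Lyapunov's convexity theorem. Its use in deducing pointwise properties of an integrand from local properties of the functional is known from the work of Giner (cf. [9]).

*Proof.* Steps 1–3 prove (a), and steps 4–5 prove (b).

For (a), we remove $D$ as explained after Definition 2.1. Choose a finite set $F\subset X$, a partition $\mathcal P$ and numbers $q<1$, $\kappa>0$, $K$ such that
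$$U\subset K\bar{\mathbf B},\qquad U_X\subset F+q\bar{\mathbf B}_X,\qquad\int_J|v|\le\kappa\quad(v\in U_Y,\ J\in\mathcal P).$$
We can arrange that $\kappa/(1-q)$ does not exceed the bound in (a). Put
$$\Delta(t,x,y):=|y-\bar y(t)|+|f(t,x,y)-\bar f(t)|.$$
If $\|x-\bar x\|\le\delta$, $\int\Delta(x,y)\le\delta$, $h\in\bar{\mathbf B}_X$ and $0<s\le\delta$, then (A1) gives $u\in U_X$ and $v\in U_Y$ with
$$\varphi(x+s(h-u),y-sv)\le\varphi(x,y)+Ks. \tag{3.2}$$

*1st step: A pair at which $f$ cannot decrease quickly.* Let $w:=1+W_\infty(\bar x,\bar y)$. For $M>c_0$ let $(x^0(t),y^0(t))$ be a measurable minimizer of
$$f(t,x,y)+Mw(t)|x-\bar x(t)|+M|y-\bar y(t)|.$$
Comparison with $(\bar x,\bar y)$ gives $f(x^0,y^0)\le\bar f$ and $Mw|x^0-\bar x|+(M-c_0)|y^0-\bar y|\le w$. By Lemma 2.2(ii), we can fix $M$ so that $\|x^0-\bar x\|\le\delta$ and $\int\Delta(x^0,y^0)\le\delta/2$. Minimality also gives
$$f(t,x,y)\ge f(t,x^0,y^0)-Mw|x-x^0|-M|y-y^0|\quad\text{for all }x,y. \tag{3.3}$$

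*2nd step: An integral inequality.* Fix $N\geq c_0+1$ and $J\in\mathcal P$. Let $\Gamma(t)$ be the set of all $(x,y,a,\rho)$ such that $\rho$ is a positive integer, $|x-\bar x(t)|<\delta$, $f(t,x,y)<\infty$ and
$$f_N(t,x+d,y)\ge f(t,x,y)+\langle a,d\rangle-\rho|d|^2\quad\text{for }|d|\le1/\rho. \tag{3.4}$$
The graph of $\Gamma$ is measurable, because minimization over a compact ball preserves normality.

Call a measurable selection of $\Gamma$ on a measurable set $E\subset J$ *admissible* if $a$, $\rho$ and $\Delta(x,y)$ are bounded on $E$. Take one with $\int_E\Delta\le\delta/2$, and extend $(x,y)$ by $(x^0,y^0)$ outside $E$. Let $h=a/|a|$ on $E\cap\{a\neq0\}$ and $h=0$ elsewhere.

For small $s$, we estimate the left side of (3.2) from below, by (3.4) on $E$ and by (3.3) outside $E$. This gives
$$\int_E\big(|a|-\langle u,a\rangle\big)\le A+O(s),\qquad A:=N\kappa+K+MK(\|w\|_1+1).$$
Since $u\in F+q\bar{\mathbf B}_X$, letting $s\to0$ yields
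$$\min_{\xi\in F}\int_E\big((1-q)|a|-\langle\xi,a\rangle\big)\le A. \tag{3.5}$$

*3rd step: Passing to a pointwise inequality.* To every admissible selection assign the vector with coordinates
$$z_*=\int_E\Delta,\qquad z_\xi=\int_E\big((1-q)|a|-\langle\xi,a\rangle\big)\quad(\xi\in F).$$
The set $\mathcal C$ of these vectors contains $0$. It is convex by Lyapunov's theorem, since two selections can be pasted along any measurable set. By (3.5), it misses the open convex set $\{z_*<\delta/2,\ z_\xi>A\text{ for all }\xi\}$. So there are $\lambda_*,\lambda_\xi\ge0$, not all zero, with
$$\sum\lambda_\xi z_\xi-\lambda_*z_*\le A\sum\lambda_\xi-\lambda_*\delta/2\quad\text{on }\mathcal C.$$
Taking $z=0$ shows that we may normalize $\sum\lambda_\xi=1$, and that then $\lambda_*\le2A/\delta$.

Put $g=\sum\lambda_\xi\xi$, and let $\psi(t)$ be the positive part of
$$\sup_{\Gamma(t)}\Big((1-q)|a|-\langle g(t),a\rangle-\frac{2A}{\delta}\Delta(t,x,y)\Big).$$
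This function is measurable by the projection theorem, and $\int_J\psi\le A$. Otherwise a measurable selection, restricted to a set on which it is admissible, would violate the separation inequality.

Now let $|x-\bar x(t)|<\delta$ and $a\in\partial_xf_N(t,x,y)$. Take $y'$ as in Lemma 2.2(i). Then $(x,y',a,\rho)\in\Gamma(t)$ for some $\rho$, and $\Delta(x,y')\le(c_0+3)(W_N(x,y)+w)+2m$. Hence, on $J$,
$$(1-q)|a|\le\langle g,a\rangle+\psi+\frac{2A}{\delta}\big((c_0+3)(W_N(x,y)+w)+2m\big).$$
The ratio $A/N$ is bounded and tends to $\kappa$. Putting the cells together, we obtain (T) with
$$G=\Big\{\frac1{1-q}\sum_{J\in\mathcal P}\mathbf 1_J\xi_J:\ \xi_J\in F\Big\},\qquad k_N=\frac{\psi}{(1-q)N}+C(w+m),$$
where $C$ does not depend on $N$. Refining $\mathcal P$ shows that $\omega(k)\le\kappa/(1-q)$. This proves (a). Under the Aubin condition we can take $F=\{0\}$ and $q=0$, so that $G=\{0\}$.

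*4th step: Making the directions depend continuously on $N$.* Assume (T). Let $\lambda>1$ and $M_i=\lambda^iN_0$. For $N\in[M_i,M_{i+1}]$, Lemma 2.2(i) shows that (3.1) holds with $(g_N,k_N,c)$ replaced by $(g_M,\lambda^2k_M,\lambda^2c)$, both for $M=M_{i+1}$ and for $M=M_{i+2}$.

Interpolate affinely between these two triples as $N$ runs through $[M_i,M_{i+1}]$. This preserves (3.1) and multiplies $\omega(k)$ by at most $\lambda^2$. We may therefore assume that $N\mapsto g_N\in X$ is continuous.

*5th step: Constructing the correction.* Fix $\kappa>\omega(k)$. Choose $\Lambda>0$ and then $\eta\in(0,\varepsilon\Lambda/2)$ so that
$$\frac{e^{c\Lambda}-1}{c\Lambda}(\kappa+c\eta)\le\kappa+\varepsilon .$$
Choose $\mathcal P$ and increase $N_0$ so that $\int_Jk_N\le\kappa$ and $\int_JW_\infty(\bar x,\bar y)<\eta$ for all cells $J$ and all $N\ge N_0$. By Lemma 2.2(ii), $\int_JW_\infty(x,y)\le\eta$ for all $(x,y,r)\in\operatorname{epi}\varphi$ close to $\bar\zeta$.

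Fix such a point, $h\in\bar{\mathbf B}_X$, a cell $J$ and a small $s>0$. The required smallness will not depend on $(x,y,r)$ or $h$. For $N\in[N_0,\Lambda/s]$ let $x^N=x+s(h-g_N)$, and let $y^N$ be a measurable minimizer in the definition of $f_N(x^N,y)$. Put
$$\rho_N=\int_J|y^N-y|,\qquad\gamma_N=\int_J\big(f(x^N,y^N)-f(x,y)\big),\qquad\rho^*=s(\kappa+2\varepsilon).$$
By Lemma 3.2 and (2.2), these numbers are finite and
$$\gamma_N+N\rho_N\le Ns(\kappa+\varepsilon),\qquad\gamma_N\ge-\eta-c_0\rho_N. \tag{3.6}$$
For $N=\Lambda/s$ we get $(\Lambda-c_0s)\rho_N\le s\Lambda(\kappa+3\varepsilon/2)$. So $\rho_{\Lambda/s}\le\rho^*$ when $s$ is small.

If $\rho_{N_0}\le\rho^*$, we use the pair $(x^{N_0},y^{N_0})$ on $J$. It increases the integral by at most $N_0\rho^*$.

Otherwise the sets $\{N:\rho_N>\rho^*\}$ and $\{N:\rho_N\le\rho^*\}$ are nonempty and cover an interval. They therefore contain points $N$ and $N'$, respectively, with $|N-N'|\le1$ and $\|g_N-g_{N'}\|\le\varepsilon$. Choose $\theta\in[0,1]$ with $\theta\rho_N+(1-\theta)\rho_{N'}=\rho^*$. By Lyapunov's theorem, we can paste $(x^N,y^N)$ and $(x^{N'},y^{N'})$ on $J$ so that the velocity changes by $\rho^*$ in $L^1(J)$ and the integral changes by $\theta\gamma_N+(1-\theta)\gamma_{N'}$. By (3.6), this change is at most
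$$\theta N(\rho^*-\rho_N)+(1-\theta)N'(\rho^*-\rho_{N'})=(N'-N)(1-\theta)(\rho^*-\rho_{N'})\le\rho^*.$$

Doing this on every cell gives (3.2) with $K=N_0(\kappa+2\varepsilon)\operatorname{card}\mathcal P$. Here $\int_J|v|\le\kappa+2\varepsilon$ on every cell, and $u$ is within $\varepsilon$ of the compact set $\sum_J\mathbf 1_J\operatorname{co}G$. Let $U_Y$ and $U_X$ be defined by these two properties, and let $U_{\mathbb R}=[-K,K]$. Since $\kappa>\omega(k)$ and $\varepsilon>0$ were arbitrary, (b) follows. If $G=\{0\}$, then always $u=0$, which completes (c). $\square$

**Corollary 3.4.** *Conditions (A1)–(A2) imply (T). Conversely, (T) with $\omega(k)<2$ implies (A1)–(A2). If $f$ does not depend on $t$ and $\bar x$ is continuous, the following are equivalent:*

(i) *some correcting set satisfies (A2);*

(ii) *(T) holds;*

(iii) *every point of $\bar x(I)$ has a neighbourhood $O$ for which there are $c$, $N_0$ and a bounded family of vectors $e_N\in\mathbb R^n$ such that*
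$$|a|\le\langle e_N,a\rangle+cN(1+|y|+|f_N(x,y)|)$$
*for all $N\ge N_0$, $x\in O$, $y\in\mathbb R^n$ and $a\in\partial_xf_N(x,y)$;*

(iv) *(T) holds with $\omega(k)=0$ and with $G$ consisting of continuous functions.*

*Proof.* The first two assertions follow from Theorem 3.3, (2.1) and the subadditivity of $\mu$. They give (iv)$\Rightarrow$(i)$\Rightarrow$(ii).

Assume (ii). We may take $m$ constant. Given $t^*\in I$, choose a nondegenerate interval $J\ni t^*$ on which $|\bar x-\bar x(t^*)|<\delta/2$. For large $N$ the norms $\|k_N\|_1$ are bounded. So there are points $t_N\in J$ at which (3.1) holds and for which $k_N(t_N)$ and $g_N(t_N)$ are bounded. Then (iii) holds with $e_N=g_N(t_N)$.

Assume (iii). Choose finitely many of the neighbourhoods $O_i$, a number $\delta>0$ and a continuous partition of unity $(\chi_i)$ on $I$ such that $\bar x(t)+\delta\bar{\mathbf B}\subset O_i$ whenever $\chi_i(t)>0$. Then (3.1) holds with $g_N=\sum\chi_ie_N^i$ and with $k_N$ equal to a fixed constant. The $g_N$ form a bounded subset of a finite-dimensional space of continuous functions, so they lie in a polytope in that space. This is (iv). $\square$

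The *generalized Tonelli–Morrey condition* of Clarke [6], localized to a tube about $\bar x$, requires a constant $c$ and an integrable $d$ such that
$$|a|\le(1+|b|)\big(d(t)+c|y|+c|f(t,x,y)|\big)\quad\text{for all }(a,b)\in\partial f(t,x,y). \tag{3.7}$$

**Corollary 3.5.** *Condition (3.7) implies (T) with $G=\{0\}$ and $\omega(k)=0$, and hence the Aubin condition. Conversely, let $f$ be autonomous and convex in $y$, and let $\bar x$ be continuous. Then the Aubin condition implies (3.7), with constant $d$, for $x$ near $\bar x(I)$.*

*Proof.* Let $a\in\partial_xf_N(x,y)$, and take $y'$ as in Lemma 2.2(i). For some $\rho$, the point $(x,y')$ locally minimizes
$$(\xi,v)\mapsto f(\xi,v)-\langle a,\xi\rangle+\rho|\xi-x|^2+N|v-y'|.$$
By the sum rule, $(a,b)\in\partial^{\lim}f(x,y')$ for some $|b|\le N$. Inequality (3.7) extends to limiting subgradients, and $W_\infty(x,y')\le W_N(x,y)$. The first assertion follows.

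For the converse, Theorem 3.3(c) and the preceding proof give Corollary 3.4(iii) with $e_N=0$. By compactness, the constants are uniform near $\bar x(I)$. Let $(a,b)\in\partial f(x,y)$ and $N=\max\{N_0,|b|+1\}$. By convexity, $y$ is the unique minimizer in (2.3). It suffices to show that $a\in\partial_xf_N(x,y)$.

If not, there are $x_j\to x$ with
$$f_N(x_j,y)<f(x,y)+\langle a,x_j-x\rangle-j|x_j-x|^2.$$
The corresponding minimizers $y_j$ are bounded, and they tend to $y$ by lower semicontinuity and uniqueness. As $N\ge|b|+1$, this contradicts the proximal inequality for $(a,b)$ at $(x_j,y_j)$ when $j$ is large. $\square$

## 4. A necessary optimality condition

In this section $\bar x$ is an arc, $\bar y=\dot{\bar x}$, and the following assumptions are in force.

**(H1)** The arc $\bar x$ is a $W^{1,1}$-local minimizer of $\int_If(t,z,\dot z)\,dt$ among arcs with the same end points.

**(H2)** For every $R$ there is an integrable $m_R$ such that $|f(t,x,y)|\le m_R(t)$ for $|x|,|y|\le R$.

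**(H3)** Condition (T) holds with $\omega(k)<1$, and the elements of $G$ are continuous.

Changing the directions uniformly by at most $\varepsilon$ preserves (3.1) if we then divide $g_N$, $k_N$ and $c$ by $1-\varepsilon$. So we may assume that $G\subset C^1$. If the elements of $G$ vanish at the ends of $I$, we keep this property.

For an interval $[\alpha,\beta]\subset I$ and $C_0\in(0,\infty]$ put
$$\mathcal J_N(z)=\int_\alpha^\beta f_N(t,z,\dot z)\,dt+\ell_N(z),$$
$$\ell_N(z)=\min\{C_0,N\}\big(|z(\alpha)-\bar x(\alpha)|+|z(\beta)-\bar x(\beta)|\big),$$
with $\infty\cdot0=0$. Arcs are normed by $\|z\|=|z(\alpha)|+\int_\alpha^\beta|\dot z|$. We fix one of the following two settings. In each of them $\bar x$ is a local minimizer of $\mathcal J_\infty$.

- The elements of $G$ vanish at both ends of $I$, $[\alpha,\beta]=I$ and $C_0=\infty$.
- The points $\alpha,\beta$ are interior points of $I$ at which $\bar x$ is differentiable, and they are Lebesgue points of $|\bar f|$ and of all $m_R$, $R\in\mathbb N$. The constant $C_0$ is finite and large.

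To justify the second setting, let $e=|z(\alpha)-\bar x(\alpha)|$ be small and join $(\alpha-e,\bar x(\alpha-e))$ to $(\alpha,z(\alpha))$ by a segment. Its slope is bounded, so for a fixed $R$ it changes the cost by at most $\int_{\alpha-e}^\alpha(m_R+|\bar f|)=O(e)$. Do the same at $\beta$ and apply (H1).

The first lemma uses the familiar device of decoupling the state by a quadratic penalty (cf. [6, 19]). Condition (T) makes the penalized infima converge.

**Lemma 4.1.** *Let $N_0\le N<\infty$, $\theta\ge0$ and $\|\hat z-\bar x\|<\delta$. Suppose that $\hat z$ is a local minimizer of $\mathcal J_N+\theta\|\cdot-\hat z\|$. Then there are arcs $z_j\to\hat z$, arcs $p_j$, functions $x_j\to\hat z$ in $L^\infty$, integrable functions $w_j$ and numbers $\theta_j\to\theta$ such that:*

(i) *$f_N(x_j,\dot z_j)\to f_N(\hat z,\dot{\hat z})$ in $L^1$;*

(ii) *for a.e. $t$, whenever $|x-\bar x(t)|\le\delta$ and $|y-\dot{\hat z}(t)|\le j$,*
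$$f_N(x,y)\ge f_N(x_j,\dot z_j)+\langle\dot p_j,x-x_j\rangle+\langle p_j,y-\dot z_j\rangle-w_j|x-x_j|^2-\theta_j|y-\dot z_j|, \tag{4.1}$$
*and $(x_j(t),\dot z_j(t))$ itself satisfies these two constraints;*

(iii) *at $\alpha$ and $\beta$ we have $|p_j|\le\min\{C_0,N\}+\theta_j$, and at an end point where $\hat z\ne\bar x$ also $|p_j|\ge\min\{C_0,N\}-\theta_j$.*

*Proof.* Fix $j$, and let $\Omega(t)$ be the set of pairs $(x,y)$ described in (ii). Since $f_N(x,y)\le f(x,0)+N|y|$, (H2) gives an integrable $w\ge1$ with $W_N\le w(t)$ on $\Omega(t)$.

Let $Z$ be the complete metric space of arcs $z$ in a sufficiently small closed ball about $\hat z$ that satisfy $|\dot z-\dot{\hat z}|\le j$ a.e. For $\sigma>0$ define the continuous functional
$$Q_\sigma(z)=\int_\alpha^\beta\min_{|x-\bar x(t)|\le\delta}\big\{f_N(x,\dot z)+\sigma^{-2}w|x-z|^2\big\}\,dt+\ell_N(z)+\theta\|z-\hat z\|$$
on $Z$. Comparison with $x=z(t)$ shows that every minimizing $x$ satisfies $|x-z(t)|\le\sigma$. Thus $z-\sigma g_N=x+\sigma(h-g_N)$ with $|h|\le1$. For small $\sigma$, Lemma 3.2 and the Lipschitz property in $y$ give
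$$Q_\sigma(z)\ge\mathcal J_N(z-\sigma g_N)+\theta\|z-\sigma g_N-\hat z\|-C\sigma\ge\mathcal J_N(\hat z)-C\sigma,$$
where $C$ does not depend on $z$ or $\sigma$.

Also $Q_\sigma(\hat z)\le\mathcal J_N(\hat z)$. By Ekeland's principle, there is $z_\sigma$ minimizing $Q_\sigma+\sqrt\sigma\|\cdot-z_\sigma\|$ on $Z$, with $\|z_\sigma-\hat z\|\le C\sqrt\sigma$ and $Q_\sigma(z_\sigma)\le\mathcal J_N(\hat z)$. Let $x_\sigma$ be a corresponding measurable minimizing function. By Lemma 2.2(ii), $f_N(x_\sigma,\dot z_\sigma)\to f_N(\hat z,\dot{\hat z})$ in $L^1$ as $\sigma\to0$.

Put $\theta'=\theta+\sqrt\sigma$. For small $\sigma$, the state $z_\sigma$ and the control $(x_\sigma,\dot z_\sigma)$ give a $W^{1,1}$-local minimum of
$$\int_\alpha^\beta\big(f_N(x,y)+\sigma^{-2}w|x-z|^2+\theta'|y-\dot z_\sigma|\big)dt+\ell_N(z)+\theta'|z(\alpha)-z_\sigma(\alpha)|$$
subject to $\dot z=y$ and $(x,y)\in\Omega(t)$. The end points are free and the end point cost is Lipschitz. The running cost is smooth in the state, with an integrable Lipschitz constant.

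The maximum principle [19, Theorem 6.2.1] therefore holds in normal form. It gives an arc $p$ with $\dot p=2\sigma^{-2}w(z_\sigma-x_\sigma)$ such that $(p(\alpha),-p(\beta))$ is a subgradient of the end point cost. Moreover, for a.e. $t$ the control minimizes the running cost minus $\langle p,y\rangle$ over $\Omega(t)$. Expanding the square gives (4.1), and the end point condition gives (iii). It remains to choose $\sigma=\sigma_j$ small enough. $\square$

**Lemma 4.2.** *There are constants $\kappa'<1$, $\eta>0$, $C$ and $N_1$ with the following property. If, in Lemma 4.1, $N\ge N_1$ and*
$$\|\hat z-\bar x\|+\int_\alpha^\beta|W_N(\hat z,\dot{\hat z})-W_\infty(\bar x,\dot{\bar x})|<\eta,$$
*then for large $j$ the norms $\|\dot p_j\|_1$ are bounded and*
$$M_j:=\max|p_j|\le\kappa'N+C(1+\theta).$$

*Proof.* Fix $\kappa\in(\omega(k),1)$. We can choose a partition of $[\alpha,\beta]$, $N_1$ and $\eta\le1$ so that
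$$\int_J\big(k_N+cW_N(x_j,\dot z_j)\big)\le\kappa$$
for every cell $J$ and all large $j$. Let $H$ bound $|g|$ and $|\dot g|$ for $g\in G$.

By (4.1), $\dot p_j\in\partial_xf_N(x_j,\dot z_j)$ a.e. Integrating (3.1) by parts over an interval $[s_1,s_2]$ that meets at most $i$ cells, we get
$$\int_{s_1}^{s_2}|\dot p_j|\le\langle g_N,p_j\rangle\Big|_{s_1}^{s_2}+H(s_2-s_1)M_j+i\kappa N. \tag{4.2}$$
Fix $\tau>0$ such that every cell is longer than $2\tau$ and $2H\tau<1-\kappa$.

Take $R\ge\|\bar x\|_\infty+\delta$ with $(\|\dot{\bar x}\|_1+1)/R<\tau/3$. Then take $B_0$ such that $m_{R+1}+m+c_0R\le B_0$ outside a set of measure less than $\tau/3$. For large $j$, every subinterval of length $\tau$ contains a point $s$ at which this inequality and (4.1) hold and $|\dot z_j|,|\dot{\hat z}|\le R$. At such a point, use (4.1) with $x=x_j$ and $|y-\dot z_j|\le1$. This gives
$$|p_j(s)|\le B:=B_0+\theta_j.$$

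Let $|p_j(t^*)|=M_j$. If $t^*\in[\alpha+\tau,\beta-\tau]$, choose points $s_1\le t^*\le s_2$ of the above kind within distance $\tau$ of $t^*$. Then (4.2) with $i=2$ gives
$$2(M_j-B)\le2HB+2H\tau M_j+2\kappa N.$$
If $t^*<\alpha+\tau$, take $s_1=\alpha$ instead. Now $i=1$, and
$$M_j-B\le HB+|\langle g_N(\alpha),p_j(\alpha)\rangle|+2H\tau M_j+\kappa N.$$
The term at $\alpha$ vanishes in the first setting and is at most $H(C_0+\theta_j)$ in the second. The case $t^*>\beta-\tau$ is symmetric.

In all cases the bound on $M_j$ follows, with $\kappa'=\kappa/(1-2H\tau)$. Then (4.2) on $[\alpha,\beta]$ bounds $\|\dot p_j\|_1$. $\square$

**Lemma 4.3** (Exact penalization). *There is a finite $N$ such that $\mathcal J_N(z)\ge\mathcal J_\infty(\bar x)$ for all $z$ near $\bar x$.*

*Proof.* Suppose not. Then for every large integer $N$ there is an arc within $1/N$ of $\bar x$ at which $\mathcal J_N<\mathcal J_\infty(\bar x)$. The functionals $\mathcal J_N$ are lower semicontinuous, and they are uniformly bounded below on the unit ball about $\bar x$. Ekeland's principle with $\theta=\sqrt N$ gives arcs $\hat z_N\to\bar x$ which locally minimize $\mathcal J_N+\theta\|\cdot-\hat z_N\|$ and satisfy
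$$\mathcal J_N(\hat z_N)<\mathcal J_\infty(\bar x)\le\mathcal J_\infty(\hat z_N). \tag{4.3}$$
By Lemma 2.2(ii), Lemma 4.2 applies to $\hat z=\hat z_N$ for large $N$. Inequality (4.3) then leaves two possibilities.

The first is that $C_0=\infty$ and $\hat z\ne\bar x$ at an end point. Then $M_j\ge N-\theta_j$ by Lemma 4.1(iii).

The second is that $f_N(\hat z,\dot{\hat z})<f(\hat z,\dot{\hat z})$ on a set of positive measure. Pass to a subsequence along which $x_j$, $\dot z_j$ and $f_N(x_j,\dot z_j)$ converge a.e. At a.e. point of this set, lower semicontinuity of $f$ gives $f_N(x_j,\dot z_j)<f(x_j,\dot z_j)$ for large $j$. Hence $f_N(x_j,\cdot)$ decreases at rate $N$ along a segment starting at $\dot z_j$. By (4.1), again $M_j\ge N-\theta_j$.

In both cases $N-\sqrt N\le\kappa'N+C(1+\sqrt N)$, which is false for large $N$. $\square$

Call a continuous function $e:I\to\mathbb R^n$ *tame* if for every $N\ge N_0$ there are $\delta',c'>0$ and an integrable $l$ such that, for a.e. $t$,
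$$\langle e(t),a\rangle\le l(t)+c'W_N(t,x,y)$$
whenever $|x-\bar x(t)|<\delta'$ and $a\in\partial_xf_N(t,x,y)$. Tameness is preserved under multiplication by nonnegative continuous functions.

**Theorem 4.4.** *Let (H1)–(H3) hold, and let $[\alpha,\beta]$ lie in the interior of $I$. If the elements of $G$ vanish at both ends of $I$, one may also take $[\alpha,\beta]=I$. Then there are a function $p$ of bounded variation on $[\alpha,\beta]$, an integrable function $a$ and a finite vector measure $\nu$ such that $dp=a\,dt+\nu$ on $(\alpha,\beta)$ and:*

(i) *for a.e. $t$,*
$$a(t)\in\operatorname{co}\{a':\ (a',p(t))\in\partial^{\lim}f(t,\bar x(t),\dot{\bar x}(t))\};$$

(ii) *the scalar measure $\langle e,\nu\rangle$ is nonpositive for every tame $e$;*

(iii) *for a.e. $t$ and all $y$,*
$$\limsup_{x\to\bar x(t)}f(t,x,y)\ge\bar f(t)+\langle p(t),y-\dot{\bar x}(t)\rangle .$$

*If $G=\{0\}$, then $p$ can be taken absolutely continuous on $I$, with $\dot p=a$, and (iii) holds with $f(t,\bar x(t),y)$ on the left.*

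*Proof.* After enlarging $[\alpha,\beta]$ slightly if necessary, we are in one of the two settings. Let $N'$ be given by Lemma 4.3 and fix $N\ge\max\{N_0,N_1,N'+1\}$. Then $f_{N'}=f_N=f$ a.e. along $\bar x$, and $\bar x$ locally minimizes $\mathcal J_N$.

Apply Lemmas 4.1 and 4.2 with $\hat z=\bar x$ and $\theta=0$. By Helly's theorem, we may assume that $p_j\to p$ pointwise, with $p$ of bounded variation. We may also assume that $(x_j,\dot z_j,f_N(x_j,\dot z_j))\to(\bar x,\dot{\bar x},\bar f)$ a.e. Taking $x=x_j$ in (4.1), we obtain
$$\liminf_j f_N(x_j,y)\ge\bar f+\langle p,y-\dot{\bar x}\rangle\quad\text{for all }y. \tag{4.4}$$
This implies (iii).

Fix a point $t$ of convergence, and let $y_j$ attain the minimum defining $f_N(x_j,\dot z_j)$. Then
$$f_{N'}(x_j,\dot z_j)+|y_j-\dot z_j|\le f_N(x_j,\dot z_j)\to\bar f.$$
Since $f_{N'}$ is lower semicontinuous, $y_j\to\dot{\bar x}(t)$ and $f(x_j,y_j)\to\bar f(t)$. Moreover,
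$$f(x,y_j+v)-f(x_j,y_j)\ge f_N(x,\dot z_j+v)-f_N(x_j,\dot z_j)\quad\text{for all }x,v.$$
For large $j$, (4.1) and the sum rule now give $(\dot p_j(t),b_j)\in\partial^{\lim}f(x_j,y_j)$ with $|b_j-p_j(t)|\le\theta_j$. So every cluster point $a'$ of $\dot p_j(t)$ satisfies $(a',p(t))\in\partial^{\lim}f(\bar x,\dot{\bar x})$.

By the biting lemma, along a subsequence there are sets $E_j$ of summable measure such that $\dot p_j\mathbf 1_{E_j^c}$ converges weakly in $L^1$ to some $a$. The weak limit of a sequence in $L^1(\mathbb R^n)$ lies a.e. in the convex hull of its pointwise cluster points [2]. Almost every $t$ belongs to only finitely many $E_j$, so (i) follows.

We may assume that $\dot p_j\mathbf 1_{E_j}dt$ converges weak$^*$ to a measure $\nu$. Then $dp=a\,dt+\nu$. For tame $e$,
$$\int\langle e,d\nu\rangle\le\limsup_j\int_{E_j}\big(l+c'W_N(x_j,\dot z_j)\big)=0,$$
because the integrands converge in $L^1$. Applying this to nonnegative continuous multiples of $e$ proves (ii).

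If $G=\{0\}$, every continuous $e$ is tame, so $\nu=0$. In this case Lemma 3.2 gives $\limsup_j f_N(x_j,y)\le f(\bar x,y)$, and (4.4) completes the proof. $\square$

Condition (ii) always confines $\nu$ to a pointed cone. Indeed, let $g$ be a cluster point of $g_N$ as $N\to\infty$. By Lemma 2.2(i), $h-2g$ is tame for every continuous $h$ with $|h|\le1$. Hence $|\nu|\le2\langle g,\nu\rangle$.

Corollary 3.4 now gives the following result, in which no growth condition on subgradients is assumed explicitly.

**Corollary 4.5.** *Let $f$ be autonomous, lower semicontinuous and locally bounded, and let it satisfy (2.2). If (H1) holds and some correcting set satisfies (A2), then conclusions (i)–(iii) of Theorem 4.4 hold on every compact interval in the interior of $I$.*

## 5. Examples

In all examples $n=1$. Minimizers with unbounded momentum have been known since Ball and Mizel [3]. The first example shows that they occur already at concentration one.

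**Example 5.1.** Let $I=[-1,1]$, $P(t)=\log(1/|t|)$, $\bar x=0$ and, for $t\ne0$,
$$f(t,x,y)=P(t)\big(y+2(|y|-1)_+\big)+\min\big\{3,\ 4|y|+\max\{-1,-x/t\}\big\}.$$
This integrand is continuous in $(x,y)$ and satisfies (2.2) and (H2).

The function $f_N(t,\cdot,y)$ is $|t|^{-1}$-Lipschitz. If $P(t)\ge N+4$, then $f(t,x,y')\ge f(t,x,-1)+N(y'+1)$ for $|y'|\le1$. The minimum in (2.3) may then be taken over $|y'|\ge1$, where $f$ does not depend on $x$. So (T) holds with
$$G=\{0\},\qquad k_N(t)=\frac{\mathbf 1_{\{P(t)<N+4\}}}{N|t|},\qquad\omega(k)=1 .$$
Thus the Aubin condition and (A1)–(A2) hold.

We claim that $\bar x$, whose cost is zero, is a minimizer among all arcs. Let $\psi(\xi)=\min\{3,\max\{-1,-\xi\}\}$. Write an arc of finite cost as $z=z_1+z_2$, where $\dot z_1$ is the truncation of $\dot z$ to $[-1,1]$ and $z_2(0)=0$. Then
$$f(t,z,\dot z)\ge P\dot z_1+\psi(z_1/t)+P|\dot z_2|-|z_2/t|.$$
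Put $u(t)=(z_1(t)-z(0))/t\in[-1,1]$. By Fubini's theorem, $\int|z_2/t|\le\int P|\dot z_2|<\infty$ and $\int P\dot z_1=\int u$. So the cost is at least
$$\int_{-1}^1\big(u+\psi(u+z(0)/t)\big)\,dt .$$
For $s\ge0$ and $|u|\le1$ we have $u+\psi(u\pm s)\ge\mp\min\{2,s\}$. The last integrand therefore dominates a bounded odd function of $t$, and the claim follows.

Finally, $f(t,0,y)=P(t)y+4|y|$ for small $y$. So condition (iii) of Theorem 4.4 forces $|p-P|\le4$ a.e., and $p$ cannot be bounded near $t=0$. Hence $\omega(k)<1$ cannot be weakened to $\omega(k)\le1$, and Corollary 4.5 does not extend to time-dependent integrands satisfying (H2).

**Example 5.2.** Even with $G=\{0\}$, condition (T) is strictly weaker than (3.7). Consider the continuous integrand
$$f(x,y)=|y|^{1/2}\big(2+\sin(x/y)\big),\qquad f(x,0)=0.$$
Let $a\in\partial_xf_N(x,y)$ and take $y'$ as in Lemma 2.2(i), so that $a\in\partial_xf(x,y')$. If $y'=0$, then $a=0$. Otherwise $|y'|^{1/2}\le f(x,y')=f_N(x,y')\le N|y'|$, and so $|a|\le|y'|^{-1/2}\le N$. Thus (T) holds with $G=\{0\}$ and $k_N=1$.

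Now let $\xi\in(0,2\pi)$ solve $2\xi\cos\xi=2+\sin\xi$. At the points $(\xi y,y)$ with $y\downarrow0$, we have $\partial f/\partial y=0$ and $|\partial f/\partial x|\to\infty$. So (3.7) fails in every neighbourhood of the origin.

**Example 5.3.** Let $f=y^2/2+V(x)$ with $V$ bounded and lower semicontinuous. Then $\partial_xf_N=\partial V$.

If $V(x)=\min\{1,|x|^{1/2}\}$, then $\partial V(0)=\mathbb R$. By Corollary 3.4, no correcting set satisfies (A2) along a curve through $0$.

If $V$ is nondecreasing, however irregular, then (T) holds with $G=\{1\}$ and $k_N=0$. For instance, take $V=\mathbf 1_{(0,\infty)}$ and consider arcs on $[0,1]$ from $-1$ to $1$. An arc whose last zero is $\tau$ costs at least
$$\frac1{2\tau}+\frac1{2(1-\tau)}+1-\tau,$$
with equality for a broken line. The optimal $\tau$ differs from $1/2$, so the minimizer has a corner. Condition (iii) of Theorem 4.4 forces $p=\dot{\bar x}$ a.e. Hence $p$ jumps, and the measure $\nu$ cannot be omitted.
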